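\documentclass[11pt,oneside]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[numbers]{natbib}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\vspace{-1.2cm}A short proof of the strong law of large numbers for
multiple testing with Lancaster bivariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Chen's strong law of large numbers
for multiple testing with pairwise Lancaster distributed statistics. One
geometric series replaces all estimates on orthogonal polynomials, and one
counting inequality replaces the appeal to Lyons' theorem. The restriction on
the shape parameter of the gamma distribution disappears.
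\end{abstract}

\section{Introduction}

Control of the \textit{false discovery rate} (FDR, \cite{BH}) concerns two
counts, the number of rejections and the number of false rejections. Let
$\zeta_1,\zeta_2,\ldots$ be test statistics on one probability space, where
$\zeta_i$ has parameter $\mu_i$ and is used to test $H_{i0}:\mu_i=\mu_0$. Its
p-value is $p_i=1-F_i(\zeta_i)$, with $F_i$ the distribution function of
$\zeta_i$ under $H_{i0}$. Put $I_0=\{i:\mu_i=\mu_0\}$, and let $m_0$ be the
number of $i\le m$ in $I_0$. If we test the first $m$ hypotheses and reject
those whose p-values are at most a fixed $t\in[0,1]$, the two counts are
\[
R_m(t)=\sum_{i\le m}1\{p_i\le t\}
\qquad\text{and}\qquad
V_m(t)=\sum_{i\le m,\ i\in I_0}1\{p_i\le t\}.
\]
The \textit{false discovery proportion} is $V_m(t)/\max\{R_m(t),1\}$, and the
FDR is its mean.

When the statistics are dependent, these counts need not stay near their
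means. For Gaussian statistics, their behavior has been related to the
correlations $\rho_{ij}=\mathrm{corr}(\zeta_i,\zeta_j)$ in
\cite{AS,CD,DR,FHG}. Write $\mathbf{R}_m=(\rho_{ij})_{i,j\le m}$ and
$\Vert\mathbf{R}_m\Vert_1=\sum_{i,j\le m}|\rho_{ij}|$. Chen and Doerge
\cite{CD} showed in the Gaussian case that the condition
\begin{equation}
m^{-2}\Vert\mathbf{R}_m\Vert_1=O(m^{-\delta})\quad\text{for some }\delta>0
\label{eqRate}
\end{equation}
yields the \textit{strong law of large numbers} (SLLN)
\begin{equation}
\frac{R_m(t)-\mathbb{E}[R_m(t)]}{m}\to0
\quad\text{and}\quad
\frac{V_m(t)-\mathbb{E}[V_m(t)]}{m}\to0
\quad\text{almost surely,}
\label{eqSLLN}
\end{equation}
and, when $\liminf_{m\to\infty}m_0/m>0$, also
\begin{equation}
\frac{V_m(t)-\mathbb{E}[V_m(t)]}{m_0}\to0\quad\text{almost surely.}
\label{eqSLLN0}
\end{equation}

Chen \cite[Theorem 1]{Chen} extended this to four non-Gaussian Lancaster
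bivariate distributions from \cite{Koudou}. That proof has two steps. The
first is the comparison inequality
\begin{equation}
\left|\mathrm{cov}\left(1\{p_i\le t\},1\{p_j\le t\}\right)\right|
\le C|\rho_{ij}|\quad\text{for all }i\ne j.
\label{eqComp}
\end{equation}
It is obtained separately for each distribution, using Rodrigues' formula,
Watson's bound on Laguerre polynomials, asymptotics for ratios of gamma
functions, and estimates on Charlier and Meixner polynomials. The second step
is an application of the SLLN of Lyons \cite{Lyons}.

We keep Chen's two steps and prove each directly in a few lines. The following
statement contains Theorem 1 of \cite{Chen}.

\begin{theorem}
\label{ThmMain}
Assume that, for all $i\ne j$, the law of $(\zeta_i,\zeta_j)$ is one of the
following Lancaster bivariate distributions, defined in
Section~\ref{secFour}, with correlation $\rho_{ij}$:
\begin{enumerate}
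\item gamma, with shape parameter $\alpha>0$;
\item Poisson, with mean $a>0$;
\item negative binomial, with parameters $\beta>0$ and $0<c<1$;
\item gamma-negative binomial, with parameters $\alpha>0$, $\beta>0$ and
$0<c<1$.
\end{enumerate}
Then, for every $t\in[0,1]$, inequality (\ref{eqComp}) is true with $C=2$. The
condition
\begin{equation}
\sum_{m=1}^{\infty}m^{-3}\Vert\mathbf{R}_m\Vert_1<\infty,
\label{eqSum}
\end{equation}
which follows from (\ref{eqRate}), implies (\ref{eqSLLN}). Together with
$\liminf_{m\to\infty}m_0/m>0$, it also implies (\ref{eqSLLN0}).
\end{theorem}

In \cite{Chen} the gamma case requires $\alpha\le1$, which allows chi-square
statistics with only one or two degrees of freedom. \autoref{ThmMain} allows
any number. Its constant depends neither on $t$ nor on the parameters.
Moreover, the proof never uses the shape of the rejection regions, so it
applies without change to two-sided p-values.

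The closest alternative route to (\ref{eqComp}) is through the maximal
correlation of Gebelein \cite{Gebelein} and Lancaster \cite{Lancaster}, which
was used in \cite{BC} to prove strong laws for Gaussian sequences. One expands
both indicator functions in orthogonal polynomials and controls the
coefficients by Parseval's identity or Bessel's inequality, as in
\cite[Theorem 2.1]{PX}. This gives the better constant $C=1/4$. Our
observation is that even these expansions are unnecessary. Inequality
(\ref{eqComp}) with $C=2$ is trivial when $|\rho_{ij}|>1/2$, and for the
remaining correlations the triangle inequality is enough.

Both of the elementary devices below have precedents. Bounding a diagonal
expansion term by term in $L^1$ appears in Longla's estimate of mixing
coefficients of Markov chains \cite{Longla}. The series in (\ref{eqSeries}) is
the one in the criterion of Davenport, Erd\H{o}s and LeVeque \cite{DEL} and of
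Lyons \cite{Lyons}. Inequality (\ref{eqTail}), which lets us avoid both that
criterion and any passage to a subsequence, is a discrete form of the argument
behind Barb\u{a}lat's lemma; see \cite{FW}. No result from these works is used
in the proof, to which we now turn.

\section{Proof of \autoref{ThmMain}}

We first deduce the strong laws from (\ref{eqComp}) with $C=2$ and
(\ref{eqSum}). Let $I$ be $\mathbb{N}$ or $I_0$, and set
\[
S_m=\sum_{i\le m,\ i\in I}\bigl(1\{p_i\le t\}-\mathbb{P}(p_i\le t)\bigr).
\]
These two choices of $I$ give the two numerators in (\ref{eqSLLN}). Since
(\ref{eqComp}) is trivially true for $i=j$ as well, we have
$\mathbb{E}[S_n^2]\le2\Vert\mathbf{R}_n\Vert_1$. Hence
\begin{equation}
\sum_{n=1}^{\infty}\frac{S_n^2}{n^3}<\infty\quad\text{almost surely,}
\label{eqSeries}
\end{equation}
because this series has finite mean by (\ref{eqSum}).

Fix $m$ and put $s=|S_m|\le m$. There are at least $s/2$ integers $n$ in
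$[m,m+s/2]$. Each satisfies $n\le3m/2$, and also $|S_n|\ge s/2$, since
consecutive sums differ by at most $1$. Therefore
\begin{equation}
\sum_{n=m}^{\infty}\frac{S_n^2}{n^3}
\ \ge\ \frac{s}{2}\cdot\frac{(s/2)^2}{(3m/2)^3}
\ =\ \left(\frac{|S_m|}{3m}\right)^3.
\label{eqTail}
\end{equation}
By (\ref{eqSeries}), the left side tends to $0$ almost surely as
$m\to\infty$. This is (\ref{eqSLLN}). If $\liminf_{m\to\infty}m_0/m>0$, then
$m/m_0$ is eventually bounded, and multiplying by it gives (\ref{eqSLLN0}).

It remains to prove (\ref{eqComp}). We do so for all four distributions at
once, and then recall their definitions.

\subsection{A general Lancaster bivariate distribution}
\label{secGeneral}

Let $(X,Y)$ have marginal laws $\lambda$ and $\nu$ and correlation
$\rho\in[0,1]$. Each distribution in \autoref{ThmMain} is defined by a density
with respect to $\lambda\otimes\nu$ of the form
\begin{equation}
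1+\sum_{n=1}^{\infty}\rho^nP_n(x)Q_n(y),
\qquad\text{where}\quad
\mathbb{E}[P_n(X)^2]=\mathbb{E}[Q_n(Y)^2]=1.
\label{eqLanc}
\end{equation}
In particular, $\mathbb{E}|P_n(X)|\le1$ and $\mathbb{E}|Q_n(Y)|\le1$. For
Borel sets $A$ and $B$, put
\[
\kappa=\mathrm{cov}\left(1\{X\in A\},1\{Y\in B\}\right)
=\mathbb{P}(X\in A,\,Y\in B)-\lambda(A)\nu(B).
\]
If $\rho>1/2$, then $|\kappa|\le1<2\rho$. If $\rho\le1/2$, then the triangle
inequality and Tonelli's theorem give
\[
|\kappa|
=\left|\int_{A\times B}\sum_{n=1}^{\infty}\rho^nP_n(x)Q_n(y)\,
\lambda(dx)\nu(dy)\right|
\le\sum_{n=1}^{\infty}\rho^n\,\mathbb{E}|P_n(X)|\,\mathbb{E}|Q_n(Y)|
\le\frac{\rho}{1-\rho}\le2\rho.
\]
Taking $(X,Y)=(\zeta_i,\zeta_j)$, $A=\{x:1-F_i(x)\le t\}$ and
$B=\{y:1-F_j(y)\le t\}$ gives (\ref{eqComp}) with $C=2$, and completes the
proof. \hfill$\square$

\subsection{The four Lancaster bivariate distributions}
\label{secFour}

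We record the definitions from \cite{Koudou,Chen}, so that the reader can see
that they have the form (\ref{eqLanc}). Write $(b)_n=b(b+1)\cdots(b+n-1)$,
with $(b)_0=1$. Three marginal laws occur, each with its classical system of
orthonormal polynomials; see \cite[Sections 9.10, 9.12 and 9.14]{KLS}.

\begin{itemize}
\item The gamma law has density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ for $x>0$.
Its orthonormal polynomials are the normalized Laguerre polynomials
\[
\ell_n(x)=\sqrt{\frac{n!}{(\alpha)_n}}\,
\sum_{k=0}^{n}\binom{n+\alpha-1}{n-k}\frac{(-x)^k}{k!}.
\]

\item The Poisson law has mass $e^{-a}a^x/x!$ at $x=0,1,\ldots$. Its
orthonormal polynomials are the normalized Charlier polynomials
\[
C_n(x)=\sqrt{\frac{a^n}{n!}}\,
\sum_{k=0}^{n}(-1)^k\binom{n}{k}\binom{x}{k}\frac{k!}{a^k}.
\]

\item The negative binomial law has mass $(1-c)^{\beta}c^x(\beta)_x/x!$ at
$x=0,1,\ldots$. Its orthonormal polynomials are the normalized Meixner
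polynomials
\[
M_n(x)=\sqrt{\frac{c^n(\beta)_n}{n!}}\,
\sum_{k=0}^{n}\frac{(-n)_k(-x)_k}{(\beta)_k\,k!}\left(1-c^{-1}\right)^k.
\]
\end{itemize}

The four bivariate distributions are (\ref{eqLanc}) with the following
choices, the last one being allowed with its coordinates in either order.
\begin{center}
\begin{tabular}{lllccl}
\hline
Distribution & $\lambda$ & $\nu$ & $P_n$ & $Q_n$ & Range of $\rho$\\
\hline
gamma & gamma & gamma & $\ell_n$ & $\ell_n$ & $[0,1)$\\
Poisson & Poisson & Poisson & $C_n$ & $C_n$ & $[0,1]$\\
negative binomial & neg.\ binomial & neg.\ binomial & $M_n$ & $M_n$ & $[0,1)$\\
gamma-negative binomial & neg.\ binomial & gamma & $M_n$ & $\ell_n$ &
$[0,\sqrt{c}\,]$\\
\hline
\end{tabular}
\end{center}
As in \cite{Chen}, the parameter $\rho$ is the correlation of the pair, and
the hypothesis of \autoref{ThmMain} presupposes parameter values for which
(\ref{eqLanc}) is a probability density.

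\begin{remark}
The table corrects two misprints in the March 2020 version of \cite{Chen}. In
the gamma density printed there, the factor $\Gamma(\alpha)$ in the series
belongs in the numerator, so that the total mass is $1$. In the gamma-negative
binomial density, the arguments of the two polynomials are interchanged.
\end{remark}

\begin{remark}
The treatment of the gamma case in that version ends by bounding
$\sum_{n\ge1}\rho^{n-1}n^{\alpha-1}$ by a constant. This sum is unbounded as
$\rho\uparrow1$, so correlations near $1$ need a separate argument there. The
trivial case $\rho>1/2$ of Section~\ref{secGeneral} supplies it.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS}
Azriel, D. and A. Schwartzman (2015). The empirical distribution of a large
number of correlated normal variables. \textit{J. Amer. Statist. Assoc.} 110,
1217--1228.

\bibitem{BH}
Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a
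practical and powerful approach to multiple testing. \textit{J. Roy. Statist.
Soc. Ser. B} 57, 289--300.

\bibitem{BC}
Be\'{s}ka, M. and Z. Ciesielski (2006). Gebelein's inequality and its
consequences. \textit{Banach Center Publ.} 72, 11--23.

\bibitem{Chen}
Chen, X. (2020). A strong law of large numbers for simultaneously testing
parameters of Lancaster bivariate distributions. arXiv preprint, March 2020.

\bibitem{CD}
Chen, X. and R. W. Doerge (2020). A strong law of large numbers related to
multiple testing normal means. \textit{Statist. Probab. Lett.} 159, 108693.

\bibitem{DEL}
Davenport, H., P. Erd\H{o}s, and W. J. LeVeque (1963). On Weyl's criterion for
uniform distribution. \textit{Michigan Math. J.} 10, 311--314.

\bibitem{DR}
Delattre, S. and E. Roquain (2016). On empirical distribution function of
high-dimensional Gaussian vector components with an application to multiple
testing. \textit{Bernoulli} 22, 302--324.

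\bibitem{FHG}
Fan, J., X. Han, and W. Gu (2012). Estimating false discovery proportion under
arbitrary covariance dependence. \textit{J. Amer. Statist. Assoc.} 107,
1019--1035.

\bibitem{FW}
Farkas, B. and S.-A. Wegner (2016). Variations on Barb\u{a}lat's lemma.
\textit{Amer. Math. Monthly} 123, 825--830. arXiv:1411.1611.

\bibitem{Gebelein}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations-
und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung.
\textit{Z. Angew. Math. Mech.} 21, 364--379.

\bibitem{KLS}
Koekoek, R., P. A. Lesky, and R. F. Swarttouw (2010). \textit{Hypergeometric
Orthogonal Polynomials and Their $q$-Analogues}. Springer.

\bibitem{Koudou}
Koudou, A. E. (1998). Lancaster bivariate probability distributions with
Poisson, negative binomial and gamma margins. \textit{Test} 7, 95--110.

\bibitem{Lancaster}
Lancaster, H. O. (1958). The structure of bivariate distributions.
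\textit{Ann. Math. Statist.} 29, 719--736.

\bibitem{Longla}
Longla, M. (2012). On dependence structure of copula-based Markov chains.
arXiv:1207.5762.

\bibitem{Lyons}
Lyons, R. (1988). Strong laws of large numbers for weakly correlated random
variables. \textit{Michigan Math. J.} 35, 353--359.

\bibitem{PX}
Papadatos, N. and T. Xifara (2013). A simple method for obtaining the maximal
correlation coefficient and related characterizations. \textit{J. Multivariate
Anal.} 118, 102--114. arXiv:1204.1632.

\end{thebibliography}

\end{document}
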